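\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\usepackage[margin=1.15in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\textbf{Posted Scores and Collusive Shirking in a Curved Course: A $\log\log n$ Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the curved course of Garivaltis (2021), $n$ Cobb-Douglas students choose their efforts once, and free points lift the class mean to a target $m$. When mean ability is below $m$, all of them would gain by agreeing to lose the same number of points, but no such agreement is an equilibrium. We ask whether it becomes one if the same work is divided into $T$ equal assignments and all scores are posted after each. Payoffs are unchanged, and public randomization is allowed. For large classes with a limiting ability distribution of mean below $m$, and with $\log T=o(\log n)$, the answer is governed by $\tau=\lim(\log_2\log n)/T$. Let $x_-$ and $x_+$ be the limiting one-shot efforts of the weakest and strongest students. A class-wide cut of $d>0$ is a limit of subgame perfect outcomes if and only if $d\le x_--\tau$. Equilibria with asymptotically more grade inflation than the one-shot game exist if and only if $\tau<x_+$. Under an explicit condition on $\tau$ and the spread of abilities, the least equilibrium mean effort tends to $\tau$, and there are equilibria in which almost all students receive the same grade. The equilibria are exact, and they do not use the kink in the curve.
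\end{abstract}

\epigraph{``People of the same trade seldom meet together, even for merriment and diversion, but the conversation ends in a conspiracy against the public\dots''}{Adam Smith}

\section{A Model of the Graded Semester.}

We take the students and their payoffs from Garivaltis (2021). There are $n\ge2$ students. Student $i$ has an ability $\alpha_i\in[a,1-a]$, where $a>0$ is fixed, and we put $\beta_i:=1-\alpha_i$. Her effort $x_i\in[0,1]$ is also her raw score. The professor has a target mean $m\in(0,1)$ and adds the \emph{curve} $c:=(m-\overline x)_+$ to every score. The payoffs are
\[
U_i(x):=V_i(x_i,c),\qquad V_i(x_i,c):=(x_i+c)^{\alpha_i}(1-x_i)^{\beta_i}.
\]
Write $\Pi_J(t)$ for the point of a closed interval $J$ that is nearest to $t$. A student who takes the curve as given, and must choose her effort from $J\subseteq[0,1]$, chooses $\Pi_J(b_i(c))$, where
\[
b_i(c):=\alpha_i-\beta_ic.
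\]

We will often use the following \emph{contraction principle}. Let $f_1,\dots,f_n:\mathbb R\to[0,1]$ be non-increasing and $(1-a/2)$-Lipschitz, and let $\Phi(c)$ be $m-\frac1n\sum_jf_j(c)$ or its positive part. Then $\Phi$ has a unique fixed point. Every number $c$ lies within $(2/a)|c-\Phi(c)|$ of it, and raising the functions $f_j$ weakly lowers it.

For $q\in[0,1]$, let $c_n(q)$ be the fixed point
\[
c_n(q)=\Big(m-\frac1n\sum_i\Pi_{[0,q]}\big(b_i(c_n(q))\big)\Big)_+ .
\]
Our benchmark is $c^*:=c_n(1)$ and $x_i^*:=b_i(c^*)_+$, which is the large-class equilibrium of the one-shot game. If $\overline\alpha<m$ and all $x_i^*$ are positive, then student $i$'s grade is $x_i^*+c^*=\alpha_i\,m/\overline\alpha$. This is the Grade Inflation Theorem of Garivaltis.\footnote{His ability index $\hat\alpha_n$ is $\overline\alpha+O(1/n)$.}

In discussing the Pareto set, Garivaltis observes that the curve refunds any points that all the students lose together. Such a conspiracy leaves every grade intact and gives everybody more leisure. When $\overline\alpha<m$, however, the one-shot game has only one pure equilibrium,\footnote{Efforts above $\alpha_i$ are strictly dominated (Garivaltis 2021, Proposition 3), so the curve is positive. The first order conditions are then $x_i=r_i(c)_+$, with $r_i$ as in (\ref{r}), and the contraction principle applies.} so the conspiracy cannot be enforced. But the points in a course are usually earned a few at a time. \emph{Can the students enforce the conspiracy by watching the gradebook, and how many assignments do they need?}

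\begin{definition}[The Semester Game]
The game $\Gamma_{n,T}$ has $T$ assignments, each worth $h:=1/T$. On each assignment the students simultaneously choose efforts in $[0,h]$. All these efforts are then posted, along with a payoff-irrelevant public signal that is uniform on $[0,1]$ and independent of the past. Student $i$ receives $U_i(x)$, where $x$ is the vector of total efforts. An \emph{equilibrium} is a subgame perfect equilibrium in Borel behavior strategies.
\end{definition}

The curve is applied once, at the end. If nothing were posted, this would be the original game. The signal lets us use the existence theorem of Harris, Reny and Robson (1995): a game with finitely many players and stages, compact action sets, continuous payoffs, observed past actions and such public signals has a subgame perfect equilibrium.

We number the assignments backwards, so that \emph{stage $k$} is played when $k$ assignments remain. Student $i$'s \emph{ceiling} $y_i$ is the score she would reach by working fully from now on. Her feasible final scores form the interval
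\[
J_i:=[y_i-kh,\;y_i]\subseteq[0,1],
\]
whose left endpoint is her \emph{floor}. Initially $y_i=1$, and a move is a choice of a new ceiling in $[y_i-h,y_i]$. A skipped assignment cannot be made up, and a completed one cannot be withdrawn.

Dividing a commitment into small steps is an idea of Schelling (1960). The positive results for continuous contributions rely on an unbounded horizon or a jump in benefits (cf.\ Marx and Matthews 2000; Lockwood and Thomas 2002; Matthews 2013), or on approximate optimality (Martin and Schlag 2020). The closest finite-horizon models are the accumulation games of Saloner (1987) and Romano and Yildirim (2005), whose outcomes are delimited by the Nash and Stackelberg points, and the commitment games of Bade, Haeringer and Renou (2009), in which two players gain nothing from committing gradually (cf.\ also Dutta and Ishii 2016). For many players and a fixed number of periods, Fudenberg and Levine (1988) study when observing past play makes little difference. Here $n$ and $T$ grow together, and we find the rate, including its constant, at which observation begins to support collusion.

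We start with the limits on what the students can do. A student who misses her best effort by $\delta$ loses about $\delta^2$. So if the future can move the curve by only $\varepsilon$, the present can move it by only about $\sqrt\varepsilon$. Starting from a negative power of $n$, it takes about $\log_2\log n$ square roots to reach a visible number.

\begin{theorem}[The Effort Floor]\label{floor}
There is a constant $C$, depending only on $a$, with the following property. Put $\rho_k:=CT\,n^{-1/2^{k+1}}$. In every equilibrium of $\Gamma_{n,T}$, for every student $i$ and every $k\in\{1,\dots,T\}$,
\[
\boxed{\E\Big(\Pi_{[0,k/T]}\big(b_i(c)\big)-x_i\Big)_+\le\rho_k,\qquad \E c\le c_n(k/T)+\rho_k.}
\]
Moreover, $\E|x_i-x_i^*|\le\rho_T$.
\end{theorem}

\begin{proof}
For feasible intervals $J=(J_i)$, put $\xi_i(c):=\Pi_{J_i}(b_i(c))$, and let $c_J$ be the fixed point of $c\mapsto(m-\frac1n\sum_i\xi_i(c))_+$. Changing one interval moves $c_J$ by at most $2/(an)$.

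Fix an equilibrium. Let $\varepsilon_k$ be the supremum of $\E|c-c_J|$ over all histories with $k$ assignments left, and over all continuations in which at most one student abandons the equilibrium. Then $\varepsilon_0=0$ and $\varepsilon_k\le1$.

Fix a history at stage $k\ge1$. Let $J'$ be the next intervals, and let $g$ be the equilibrium expectation of $c_{J'}$. The current moves are independent. A function of $n$ independent variables that changes by at most $u$ when one of them changes has variance at most $nu^2$ (the Efron--Stein inequality; cf.\ Boucheron, Lugosi and Massart 2013). Therefore, even if one student abandons the equilibrium,
\begin{equation}\label{R}
\E|c-g|\le R:=\varepsilon_{k-1}+\frac4{a\sqrt n}.
\end{equation}

We need two properties of $V_i$ for curves $c,c'\in[0,1]$. First,
\[
\frac{\partial^2V_i}{\partial x_i^2}=-\alpha_i\beta_i(1+c)^2(x_i+c)^{\alpha_i-2}(1-x_i)^{\beta_i-2}\le-a^2,
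\]
so that, for $x_i\in J_i$,
\begin{equation}\label{strong}
V_i(x_i,c)\le V_i(\xi_i(c),c)-\tfrac{a^2}2\big(x_i-\xi_i(c)\big)^2.
\end{equation}
Second, $\xi_i(c)+c\ge\min(b_i(c)+c,y_i)\ge ah$. Since $u^{\alpha_i}\ge\min(1,u)$ and $V_i\le2$, it follows that
\begin{equation}\label{lip}
V_i(\xi_i(c),c')\ge V_i(\xi_i(c),c)-\tfrac{2T}a|c-c'|.
\end{equation}

Student $i$ can ignore the gradebook and finish at $\xi_i(g)$. By (\ref{R}) and (\ref{lip}), this earns at least $V_i(\xi_i(g),g)-2TR/a$. By (\ref{R})--(\ref{lip}) and the inequality $V_i(\xi_i(c),g)\le V_i(\xi_i(g),g)$, her equilibrium payoff is at most
\[
V_i(\xi_i(g),g)+2TR/a-\tfrac{a^2}2\,\E\big(x_i-\xi_i(c)\big)^2 .
\]
Hence, in equilibrium,
\begin{equation}\label{miss}
\E|x_i-\xi_i(c)|\le\sqrt{8TR/a^3}.
\end{equation}
Averaging over $i$ and using the contraction principle gives $\E|c-c_J|\le C\sqrt{TR}$ in equilibrium. Two applications of (\ref{R}) then give $\varepsilon_k\le2R+C\sqrt{TR}$.

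Thus the numbers $D_k:=\varepsilon_k+n^{-1/2}\le2$ satisfy $D_k\le\sqrt{C_0TD_{k-1}}$ for some $C_0\ge1$ depending only on $a$. By induction, $D_k\le C_0T\,n^{-1/2^{k+1}}$. So $\varepsilon_k$ and the right side of (\ref{miss}) are both $O(Tn^{-1/2^{k+1}})$.

At stage $k$ every floor is at least $0$ and every ceiling is at least $k/T$. Hence $\xi_i\ge\Pi_{[0,k/T]}\circ b_i$ and $c_J\le c_n(k/T)$. Averaging over histories proves the boxed inequalities. For $k=T$ we have $c_J=c^*$ and $|\xi_i(c)-x_i^*|\le|c-c^*|$, which proves the last assertion.
\end{proof}

Theorem \ref{floor} tells us how to scale the number of assignments.

\begin{definition}[Large Curved Courses]\label{large}
A \emph{large curved course} is a sequence of games $\Gamma_{n,T}$, with $n\to\infty$, $T=T(n)$ and $m$ fixed, such that:
\begin{itemize}
\item All abilities lie in $[\alpha_-,\alpha_+]\subset(0,1)$. Their empirical distribution converges weakly to a distribution whose support contains $\alpha_-$ and $\alpha_+$ and whose mean is less than $m$.
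\item $\log T=o(\log n)$, and the limit
\[
\boxed{\tau:=\lim_{n\to\infty}\frac{\log_2\log n}{T}\in[0,\infty]}
\]
exists.
\end{itemize}
\end{definition}

From now on we work in a large curved course. We choose $a$ so small that $\alpha_i\in[a,1-a]$ and $\overline\alpha\le m-a$ for large $n$, whence $c^*\ge a$. By the contraction principle, $c^*$ tends to a limit $c^*_\infty$. The limiting benchmark efforts of the weakest and strongest students are
\[
x_\pm:=\big(\alpha_\pm-(1-\alpha_\pm)c^*_\infty\big)_+.
\]

\begin{corollary}[The Limiting Floor]\label{limit}
Put $q:=\min(\tau,1)$. Along every sequence of equilibria of a large curved course,
\[
\max_i\E\big(\Pi_{[0,q]}(b_i(c))-x_i\big)_+\to0\quad\text{and}\quad\E c\le c_n(q)+o(1).
\]
If $\tau>1$, then $\max_i\E|x_i-x_i^*|\to0$.
\end{corollary}

\begin{proof}
The case $\tau=0$ is trivial. If $\tau>1$, then $\rho_T\to0$. Otherwise take $k:=\lfloor(1-\epsilon)\log_2\log n\rfloor$, where $0<\epsilon<1$. Then $k/T\to(1-\epsilon)\tau$ and $\rho_k\le CT\exp(-(\log n)^\epsilon/2)\to0$. Now let $\epsilon\to0$, using the fact that $c_n(\cdot)$ is $(2/a)$-Lipschitz.
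\end{proof}

\section{Collusive Behavior in Equilibrium.}

Corollary \ref{limit} says that an agreement to shirk cannot reach into the last fraction $\tau$ of the semester. We now show that all of the earlier part is available.

\begin{definition}[Viable Pacts]\label{pact}
A \emph{pact} consists of a non-empty set $I$ of members, with share $\pi:=|I|/n$, and a quota $z_i\in[0,1]$ for each member. For $s\ge0$, let $(x^s,c^s)$ be the solution of
\[
x_i^s=\Pi_{[0,z_i+s]}(b_i(c^s))\ \ (i\in I),\qquad x_i^s=b_i(c^s)_+\ \ (i\notin I),\qquad c^s=m-\overline{x^s}.
\]
For $\gamma>0$, the pact is \emph{$\gamma$-viable} if every member $i$ satisfies
\begin{align}
&\tau+\gamma\le z_i\le b_i(c^0)-\gamma,\tag{P1}\\
&\mu_i:=1-\frac{\beta_i(z_i+c^0)}{\alpha_i(1-z_i)}\le\pi-\gamma,\tag{P2}\\
&V_i(x_i^s,c^s)\le e^{-\gamma s}\,V_i(z_i,c^0)\quad\text{for all }s\in[0,1].\tag{P3}
\end{align}
\end{definition}

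Condition (P1) says that the quotas bind and respect the effort floor. Conditions (P2) and (P3) say that each member loses when all quotas are relaxed by the same amount, whether small or large. Note that
\begin{equation}\label{mu}
\mu_i=\frac{b_i(c^0)-z_i}{\alpha_i(1-z_i)},
\end{equation}
so a viable pact has $\mu_i\ge\gamma$ and $\pi\ge\gamma$. The curve $c^s$ is non-increasing in $s$. Averaging the inequalities $x_i^s-x_i^0\le\max(s,(1-a)(c^0-c^s))$ shows that
\begin{equation}\label{cs}
c^*\le c^s\le c^0\le c^s+s.
\end{equation}

Until the end of the proof of Theorem \ref{main}, fix $\gamma$ and a $\gamma$-viable pact for each large $n$. Then $\tau<1$, so $h\to0$. Since $\log T=o(\log n)$, every fixed negative power of $n$ is eventually smaller than every fixed power of $h$. The letter $C$ denotes constants that depend only on $a$ and $\gamma$. All $o(\cdot)$ terms are uniform over students and histories, and $n$ is always taken sufficiently large.

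Exact equilibrium requires us to count a student's own effect on the curve. We therefore replace $b_i$ by the response function from Theorem 2 of Garivaltis (2021),
\begin{equation}\label{r}
r_i(c):=\frac{(n-1)\alpha_i-n\beta_ic}{n-\alpha_i}.
\end{equation}
Its slope lies in $[-(1-a/2),-a]$. For $c\in[0,1]$ we have $r_i(c)=b_i(c)+O(1/n)$ and $r_i(c)\le1-a$.

\begin{lemma}[The Gain from a Deviation]\label{gain}
Let $x,x'$ be effort profiles whose curves $c,c'$ are at least $a/3$, and suppose that $x_i\le1-h$. Put
\[
\Delta:=x_i'-x_i,\qquad Q:=\frac1n\sum_{j\ne i}(x_j'-x_j),\qquad G:=x_i+c,\qquad L:=1-x_i .
\]
Then the gain $W:=\log U_i(x')-\log U_i(x)$ satisfies
\begin{align}
W&\le\frac{\alpha_i}G\Big[\Big(1-\frac{\beta_iG}{\alpha_iL}\Big)\Delta-(c-c')\Big]-\frac a2\Delta^2\label{W1}\\
&=\frac{(1-\alpha_i/n)(r_i(c)-x_i)}{GL}\,\Delta-\frac{\alpha_i}GQ-\frac a2\Delta^2.\label{W2}
\end{align}
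Suppose also that $x_j'=f_j(c')$ for $j\neq i$, where each $f_j$ is non-increasing and $(1-a/2)$-Lipschitz. Put $P:=\frac1n\sum_{j\ne i}(f_j(c)-x_j)$. Then, for some $\theta\in[0,1-a/2]$,
\begin{equation}\label{shift}
c-c'=\frac{P+\Delta/n}{1-\theta},\qquad Q=\frac{P+\theta\Delta/n}{1-\theta}.
\end{equation}
Finally, suppose in addition that $P\ge0$, and that $x_i=\Pi_J(t)$ and $x_i'\in J$ for an interval $J$ and a number $t$ with $|t-r_i(c)|\le\eta$. Then
\begin{equation}\label{W3}
\boxed{W\le C\Big(\frac\eta h+\frac1n\Big)^2-\frac a2P.}
\end{equation}
\end{lemma}

\begin{proof}
Bound the logarithm of the grade by its tangent line. Bound the logarithm of leisure by its tangent line minus $\Delta^2/2$, which is valid because leisure is at most $1$. This gives (\ref{W1}), and substituting $c-c'=Q+\Delta/n$ gives (\ref{W2}).

The hypothesis on the $f_j$ gives $Q=P+\theta(c-c')$ with $\theta\in[0,1-a/2]$, and (\ref{shift}) follows.

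For the last part, $(t-x_i)\Delta\le0$ because $x_i$ is the projection of $t$ on $J$. Since $a/3\le G\le2$ and $L\ge h$, the first term of (\ref{W2}) is at most $C\eta|\Delta|/h$. Also $Q\ge P-C|\Delta|/n$ by (\ref{shift}). Maximizing the resulting quadratic in $|\Delta|$ gives (\ref{W3}).
\end{proof}

Our equilibrium has three layers. The last two assignments admit two continuations whose curves differ very slightly; this adapts the two-period multiplicity of Saloner (1987). The choice between continuations then serves as a reward, as in Beno\^it and Krishna (1985). Small groups of students amplify that reward, each group shirking by roughly the square root of what the next one delivers. The rapid amplification of a tiny terminal slack in smooth repeated games is due to Conlon (1996). Here effort accumulates, and each stage uses a fresh group that is still near its optimum. Finally, the amplified reward supports a schedule of ceilings that approach the quotas in shrinking steps, as in the contribution games cited above.

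\medskip
\noindent\textit{Parameters.} Put
\[
K:=\lceil\log_2\log n\rceil,\qquad\delta_\ell:=h^6\,n^{-3/2^{\ell-1}}\quad(2\le\ell\le K).
\]
Then $Kh\to\tau$, and
\begin{equation}\label{delta}
\delta_2=h^6n^{-3/2},\quad\delta_3=h^6n^{-3/4},\quad\delta_\ell^2=h^6\delta_{\ell-1},\quad e^{-6}h^6\le\delta_K\le h^6.
\end{equation}
Choose disjoint groups $M_1,\dots,M_K\subset I$ of \emph{monitors}, each of size $\lfloor h^2n\rfloor$. Together they contain at most $hn$ students. The remaining members of $I$ are \emph{ordinary}. Put $\omega_j:=3h/2$ for $j\in M_1$, and $\omega_j:=h/2$ for everybody else. Define
\[
s_k:=0\ \ (k\le K),\quad s_{K+1}:=h^{10},\quad s_k:=s_{k-1}+\min\big(h,\tfrac\gamma2s_{k-1}\big)\ \ (k\ge K+2).
\]
The increments equal $h$ after $O(\log T)$ steps. Hence $s_T=1-\tau-o(1)$, and (P1) gives $z_j+s_T\ge1$ for every member.

\medskip
\noindent\textit{Histories.} We will give each student an instruction at each stage. A history is \emph{regular} if at most one student has departed from her instruction at each past stage. At all other histories the students follow a fixed equilibrium of $\Gamma_{n,T}$, supplied by the theorem of Harris, Reny and Robson. This is our only use of the public signal.

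A monitor who departs is removed from her group. Along a regular history there are at most $T$ departures, so every group keeps more than $h^2n/2+1$ students. The pact is \emph{in force} at stage $k$ if $k>K$ and nobody has departed so far.

At a regular history, each student $j$ has an \emph{aim} $t_j(\cdot)$, specified below. The \emph{forecast} is the unique solution $(x,c)$ of
\[
x_j=\Pi_{J_j}(t_j(c))\quad\text{for all }j,\qquad c=m-\overline x.
\]

\medskip
\noindent\textit{Stages $k\ge3$.} Put $\lambda_K:=(1-Nh)\delta_K$, where $N$ counts the departures so far at stages above $K$. For $3\le\ell<K$, put $\lambda_\ell:=0$ if a departure has occurred at stage $\ell+1$, and $\lambda_\ell:=\delta_\ell$ otherwise. The aims are
\[
t_j(c):=\begin{cases}z_j&\text{if $j$ is ordinary and the pact is in force,}\\ r_j(c)-\lambda_\ell&\text{if $j\in M_\ell$ and $3\le\ell\le k$,}\\ r_j(c)&\text{otherwise.}\end{cases}
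\]
Student $j$ is instructed to move her ceiling to $\Pi_{[y_j-h,\,y_j]}(x_j+\sigma_j)$, where $\sigma_j$ is given by the first applicable line of
\[
\sigma_j:=\begin{cases}
0&\text{if $k\le K$ and $j\in M_k$,}\\
s_{k-1}&\text{if the pact is in force and $j$ is ordinary,}\\
s_{k-1}+\omega_j&\text{if the pact is in force,}\\
\omega_j&\text{if $k\ge4$,}\\
3h/2&\text{if $k=3$ and $y_j-x_j\ge5h/4$,}\\
h/2&\text{if $k=3$.}
\end{cases}
\]

\medskip
\noindent\textit{Stage 2.} Put $\lambda:=\delta_2$ if somebody departed at stage 3, and $\lambda:=2\delta_2$ otherwise. The aims are
\[
t_j(c):=\min\big(r_j(c),\ \max(r_j(c)-\lambda,\ y_j-h)\big).
\]
Write $(\hat x,\hat c)$ for this stage's forecast. If $r_j(\hat c)>y_j-h$, then $j$ is a \emph{leader}. In that case $\hat x_j\in[y_j-h,y_j]$, and she is instructed to make $\hat x_j$ her ceiling. Otherwise $j$ is a \emph{follower}. In that case $\hat x_j\in[y_j-2h,y_j-h]$, and she is instructed to make $\hat x_j$ her floor.

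\medskip
\noindent\textit{Stage 1.} The aims are $t_j:=r_j$, and each student is instructed to finish at her forecast.

\medskip
These strategies are Borel measurable. The next lemma checks that every group has room to deliver its reward or to withhold it. Primes refer to the following stage.

\begin{lemma}[Evolution of the Forecast]\label{book}
At every regular history of stage $k\ge3$, the following statements hold.
\begin{enumerate}
\item[(i)] $a/2\le c\le c^0+o(1)$.
\item[(ii)] If $j\in M_\ell$ with $\ell\le k$, then $x_j=t_j(c)$ and $y_j\ge x_j+\omega_j-o(h)$. If also $k\le K$, then $y_j=x_j+\omega_j+o(h)$.
\item[(iii)] If the pact is in force, then $c=c^0+o(1)$. Ordinary members have $x_j=z_j$ and $y_j=\min(1,z_j+s_k)$, and all other students have $y_j\ge\min(1,x_j+s_k+\omega_j)$.
\item[(iv)] Every obedient student has $x_j\in J_j'$. If $k\ge4$ and nobody departs, the forecast does not change.
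\item[(v)] Suppose that $k\ge4$ and $i$ alone departs, and put $f_j:=\Pi_{J_j'}\circ t_j'$. Then $f_j(c)\ge x_j$ for all $j\ne i$, and the number $P$ of Lemma \ref{gain} satisfies
\[
P\ge h^2\delta_{k-1}/2\quad(k\le K),\qquad P\ge h^3\delta_K/2\quad(k>K).
\]
If the pact was in force, then $c'=c^{s}+o(1)$, where $s:=s_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction on $k$. We first deduce (iv) and (v) from (i)--(iii) at the same history, and then carry (i)--(iii) to the next stage.

\emph{Proof of (iv).} We always have $0\le\sigma_j\le(k-1)h$. An obedient student's new ceiling is therefore at least $x_j$, and her new floor is either unchanged or at most $x_j+\sigma_j-(k-1)h\le x_j$. Hence $x_j\in J_j'\subseteq J_j$, and so
\begin{equation}\label{keep}
x_j=\Pi_{J_j'}(t_j(c)).
\end{equation}
If nobody departs, the only aims that change are those of $M_k$ when $k\le K$, and those of the ordinary members when the pact is in force at $k=K+1$. By (ii) and (iii), these students reach the ceiling $y_j'=x_j$, and $x_j\le r_j(c)$. So (\ref{keep}) remains true with their new aim $r_j$.

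\emph{Proof of (v).} For $j\neq i$ we have $t_j'(c)\ge t_j(c)$, so (\ref{keep}) gives $f_j(c)\ge x_j$. If $k\le K$, the aims of $M_{k-1}$ rise by $\delta_{k-1}$. If $k>K$, the aims of $M_K$ rise by $h\delta_K$. By (ii), the new intervals of these students contain $[x_j,x_j+h/3]$, and the bounds on $P$ follow.

Now let the pact be in force. An obedient ordinary member has $z_j\in J_j'$ and $y_j'=\min(1,z_j+s)$, and $b_j(c^s)\ge z_j$. An obedient non-member has $J_j'\supseteq[x_j,\min(1,x_j+s)]$, where $x_j=x_j^0+o(1)$, and $x_j^0\le x_j^s\le x_j^0+s$ by (\ref{cs}). In both cases $f_j(c^s)=x_j^s+o(1)$. Only $o(n)$ students remain, so the contraction principle gives $c'=c^s+o(1)$.

\emph{How far a departure moves the curve.} If the pact is not in force, then $0\le P\le\delta_K$, and (\ref{shift}) gives $|c-c'|\le Ch^6$. If it is in force, then (\ref{shift}) gives $c-c'\ge-C/n$. Also, an obedient ordinary member has $x_j'-x_j\le s$, and every other obedient student has $x_j'-x_j\le\delta_K+(1-a/2)(c-c')_+$. Averaging gives
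\[
c-c'\le\max\big(s,(1-a/2)(c-c')_+\big)+\delta_K+1/n,
\]
so $c-c'\le s+Ch^6$.

Consequently there is a constant $C_1$ with the following property. For an obedient $j\in M_\ell$ with $\ell\le k-1$, the number $v_j:=t_j(c)$ changes by at most $C_1h^6$ from stage $k$ to stage $k-1$. The only exception is a departure that ends the pact, which may raise $v_j$ by a further $s_{k-1}$.

\emph{Induction for (i) and (iii).} At stage $T$ we have $c=c^0+o(1)$, because there are only $o(n)$ monitors. The other parts of (iii) hold there because $y_j=1$ and $z_j+s_T\ge1$. While the pact is in force the forecast is constant, and the instructions preserve (iii) because $0\le s_k-s_{k-1}\le h$.

At most one departure ends the pact, and it moves the curve to $c^s+o(1)$, where $a\le c^s\le c^0$. All other departures together move the curve by at most $CTh^6=Ch^5$. This proves (i).

\emph{Induction for (ii).} By (i) and (P1), we have $\tau+\gamma\le v_j\le1-a$. Put $E_k:=C_1(T-k)h^6=o(h)$. We claim that, for $j\in M_\ell$ with $\ell\le k$,
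\begin{equation}\label{room}
v_j+\omega_j-E_k\le y_j\le\max\big(kh,\ v_j+\omega_j+s_k+E_k\big).
\end{equation}
Since $s_k\le(k-3)h$, these inequalities imply $v_j\in J_j$, and hence $x_j=v_j$. For $k\le K$ we have $s_k=0$ and $kh\le\tau+o(1)<v_j$. Thus (\ref{room}) implies (ii).

At stage $T$, (\ref{room}) holds because $y_j=1=Th$. If it holds at stage $k\ge4$ and $\ell\le k-1$, then obedience gives
\[
\min(y_j,\ v_j+\omega_j)\le y_j'\le\max(y_j-h,\ v_j+\omega_j+s_{k-1}).
\]
When the pact is in force, (iii) also gives $y_j'\ge\min(1,v_j+s_{k-1}+\omega_j)$. Together with $s_k-h\le s_{k-1}$ and our bound on the change in $v_j$, these inequalities give (\ref{room}) at stage $k-1$.
\end{proof}

Next comes the layer on which the others rest. A leader at stage 2 stops slightly short of her best effort. If she raises her ceiling, the followers work more and the curve falls. If she lowers it, they cannot work less, because they have already handed in their points. This asymmetry makes a whole range of small shortfalls self-enforcing.

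\begin{lemma}[The Last Two Assignments]\label{end}
From every regular history of stage 2 or stage 1, obedience leads to the forecast, and no student gains by a single departure. If nobody departed at stage 3, then the forecasts $(x,c)$ of stage 3 and $(\hat x,\hat c)$ of stage 2 differ by at most $C\delta_2$ in every coordinate. At every regular history of stage 2,
\begin{equation}\label{M12}
r_j(\hat c)=y_j-\omega_j+o(h)\qquad(j\in M_1\cup M_2).
\end{equation}
\end{lemma}

\begin{proof}
Let $J_j$ and $y_j$ refer to stage 2. By the proof of Lemma \ref{book}(iv), every student who obeyed at stage 3 has $x_j=\Pi_{J_j}(r_j(c))$. The new aims are within $2\delta_2$ of $r_j$. The contraction principle therefore gives the stated bound when nobody departed, and $|\hat c-c|\le C/n$ in any case. Lemma \ref{book}(ii) and the stage 3 instruction now give (\ref{M12}).

\emph{Leaders have slack.} A student who obeyed at stage 3 has either $y_j-x_j\ge5h/4$ or $y_j-x_j\le h/2$. In the first case $r_j(c)\le x_j$, and she is a follower. In the second case $r_j(c)\ge x_j\ge y_j-h/2$, so she is a leader with $t_j(\hat c)=r_j(\hat c)-\lambda$. Hence, with at most one exception, every leader satisfies
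\begin{equation}\label{slack}
r_j(\hat c)-\hat x_j\ge\lambda.
\end{equation}

\emph{Obedience.} A leader has $r_j(\hat c)\ge\hat x_j$ and makes $\hat x_j$ her ceiling. A follower has $r_j(\hat c)\le\hat x_j$ and makes $\hat x_j$ her floor. In both cases $\hat x_j=\Pi_{J_j'}(r_j(\hat c))$. So obedience preserves the forecast, and a single departure moves its curve by at most $C/n$. In particular, all the curves below exceed $a/3$. Every forecast effort is at most $1-h$, because floors and aims are.

\emph{Stage 1.} A departure has $Q=0$, and the first term of (\ref{W2}) is non-positive. It is therefore unprofitable.

\emph{Stage 2.} Let $i$ depart, with resulting outcome $(x',c')$. We apply Lemma \ref{gain} to $\hat x$ and $x'$, with $f_j=\Pi_{J_j'}\circ r_j$ and $P=0$.

Suppose that $\Delta\ge0$. Then $\Delta/n\le\hat c-c'\le C/n$, and nobody's effort falls. By (\ref{M12}), each obedient member of $M_1$ has the floor $r_j(\hat c)$, so her effort rises by at least $a\Delta/n$. Hence $Q\ge ah^2\Delta/(2n)$. The first term of (\ref{W2}) is at most $C\lambda\Delta/h$. Since $\lambda/h=o(h^2/n)$, we get $W\le0$.

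Suppose that $\Delta<0$. Then $0<c'-\hat c\le C|\Delta|/n$. Since $\hat x_i$ lies above the floor of $J_i$, we have $\hat x_i\le t_i(\hat c)\le r_i(\hat c)$, and so
\[
r_i(c')\ge\hat x_i-C|\Delta|/n>x_i'.
\]
Thus $x_i'$ is her new ceiling, which is at least $y_i-h$. It follows that $t_i(\hat c)\ge\hat x_i>y_i-h$, which forces $t_i(\hat c)=r_i(\hat c)-\lambda$. So $i$ herself satisfies (\ref{slack}), and the first term of (\ref{W2}) is at most $-\lambda|\Delta|/4$.

The second term of (\ref{W2}) is at most $C|\Delta|/n$. It is outweighed by the third term unless $|\Delta|\le C/n$. In that remaining case, $c'-\hat c\le C/n^2<\lambda$. The followers then stay at their floors, and the leaders who satisfy (\ref{slack}) stay at their ceilings. At most one student other than $i$ moves, so
\[
|Q|\le C|\Delta|/n^2=o(\lambda|\Delta|).
\]
Again $W\le0$.
\end{proof}

\begin{theorem}[The Collusion Theorem]\label{main}
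In a large curved course, fix $\gamma>0$ and a $\gamma$-viable pact for each large $n$. For all sufficiently large $n$, the game $\Gamma_{n,T}$ has an equilibrium with deterministic efforts along its path, in which
\[
\boxed{c=c^0+o(1),\qquad x_i=z_i\ \text{ for all but $o(n)$ members.}}
\]
\end{theorem}

\begin{proof}
Use the strategies above. By Lemmas \ref{book} and \ref{end}, obedience from a regular history of stage $k\ge3$ produces an outcome within $C\delta_2$ of the forecast. Grades are at least $a/3$ and leisure is at least $h$. So each log-utility differs from its value at the forecast by at most
\begin{equation}\label{err}
C\delta_2/h=O(n^{-3/2}).
\end{equation}
On the path, the curve is therefore $c^0+o(1)$. The ordinary members have the ceilings $z_j$ from stage $K$ onwards, and by (P1) they finish there.

The horizon is finite, and play after an irregular history is already an equilibrium. It therefore suffices to rule out a single departure, by a student $i$, at a regular history. Lemma \ref{end} covers stages 1 and 2.

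\emph{Stage 3.} Obedience gives the stage 2 forecast $(\hat x,\hat c)$ with $\lambda=2\delta_2$. A departure gives a stage 2 forecast with $\lambda=\delta_2$, in which the other students have the same intervals. Halving $\lambda$ lowers nobody's aim. By (\ref{M12}), it raises the response of each member of $M_2$ at $\hat c$ by $\delta_2$. Thus $P\ge h^2\delta_2/2$.

Let $J$ be student $i$'s interval at stage 3, let $t$ be the value of her aim there, and let $\hat t$ be its value at stage 2 after obedience. Her obedient interval is contained in $J$ and contains $\Pi_J(t)$. Hence $\hat x_i$ lies between $\Pi_J(t)$ and $\Pi_J(\hat t)$, and so it is the projection on $J$ of a number between $t$ and $\hat t$. Both of these are within $C\delta_3$ of $r_i(\hat c)$. By (\ref{W3}) and (\ref{delta}),
\[
W\le C(h^4\delta_2+n^{-2})-ah^2\delta_2/4<0.
\]

At the earlier stages we compare the forecasts before and after the departure. In each case the loss will exceed the error (\ref{err}).

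\emph{Stages $4\le k\le K$.} Apply (\ref{W3}) with $\eta=\delta_k$. By Lemma \ref{book}(v),
\[
W\le C(h^4\delta_{k-1}+n^{-2})-ah^2\delta_{k-1}/4\le-ah^8n^{-3/4}/8.
\]

\emph{Stages $k>K$, when the pact is not in force or $i$ is not ordinary.} Apply (\ref{W3}) with $\eta=\delta_K$. Then
\[
W\le Ch^{10}-ah^3\delta_K/4\le-h^9/C.
\]

\emph{Stages $k>K$, when the pact is in force and $i$ is ordinary.} Put $s:=s_{k-1}$. By Lemma \ref{book}(iii), we have $\Delta\le s_k$, and the coefficient of $\Delta$ in the bracket of (\ref{W1}) is $\mu_i+o(1)>0$. By (P2) and (\ref{shift}), that bracket is at most
\begin{equation}\label{br}
(\pi-\gamma+o(1))\,s_k-P+C/n.
\end{equation}
There are three cases.

If $k=K+1$, then $s_k=h^{10}$ and $P\ge h^9/C$. So $W\le-h^9/C$.

If $k\ge K+2$ and $s\le\gamma/2$, then (P1) gives $r_j(c)\ge z_j+s$ for every ordinary member. Each obedient ordinary member therefore has $f_j(c)-x_j=s$, and $P\ge(\pi-o(1))s$. Since $s_k\le(1+\gamma/2)s$ and $s\ge h^{10}$, the expression (\ref{br}) is at most $-\gamma s/3$. So $W\le-h^{10}/C$.

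If $s>\gamma/2$, we use $c'=c^s+o(1)$, from Lemma \ref{book}(v). Student $i$'s new interval is within $h$ of her obedient one, so $x_i'=x_i^s+o(1)$. Condition (P3) now gives $W\le-\gamma^2/2+o(1)$. This completes the proof.
\end{proof}

To apply the theorem, we first consider pacts in which all members give up the same number of points.

\begin{lemma}[Equal Cuts]\label{cuts}
Fix $d,\epsilon,\pi_0>0$. Consider pacts with $\pi\ge\pi_0$ and quotas $z_i=x_i^*-d\ge\tau+\epsilon$. Suppose that $\pi=1$ or that $d\le a^2\pi_0/2$. Then these pacts are $\gamma$-viable for some $\gamma>0$ independent of $n$, and $c^0\ge c^*+\pi d$.
\end{lemma}

\begin{proof}
For $s\ge d$ we have $x^s=x^*$. Let $s\le d$. Every student satisfies $x_i^*-x_i^s\le\max(d-s,(1-a)(c^s-c^*))$, and averaging gives $c^s-c^*\le d-s$. Hence every member has
\[
z_i+s+a(d-s)\le b_i(c^s)\le z_i+d.
\]
This proves (P1) for small $\gamma$. It also shows that $x_i^s=z_i+s$ for members. The efforts of non-members are non-decreasing in $s$, so $c^0-c^s\ge\pi s$. In particular, $c^0\ge c^*+\pi d$.

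If $\pi=1$, then $\mu_i\le1-ac^0\le1-a^2$. If $d\le a^2\pi_0/2$, then (\ref{mu}) gives $\mu_i\le d/a^2\le\pi-\pi_0/2$. This proves (P2). Finally, concavity gives
\[
\log\frac{V_i(x_i^s,c^s)}{V_i(z_i,c^0)}\le\frac{\alpha_i}{z_i+c^0}(\mu_i-\pi)\min(s,d),
\]
and (P3) follows because $\min(s,d)\ge ds$ for $s\in[0,1]$.
\end{proof}

We can now answer the question with which we began.

\begin{corollary}[The Class-Wide Conspiracy]\label{wide}
In a large curved course, fix $d>0$. There is a sequence of equilibria with $\frac1n\sum_i\E|x_i-(x_i^*-d)|\to0$ if and only if
\[
\boxed{d\le x_--\tau.}
\]
\end{corollary}

\begin{proof}
If $d<x_--\tau$, apply Lemma \ref{cuts} and Theorem \ref{main} to the whole class. The case of equality follows by letting the cut increase to $d$ sufficiently slowly with $n$.

Conversely, along such a sequence the curve tends to $c_\infty^*+d$ in mean. Average the first conclusion of Corollary \ref{limit} over the students and pass to the limiting distribution. By continuity, the resulting inequality holds at every point of its support. At $\alpha_-$ it reads
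\[
x_--d\ \ge\ \Pi_{[0,\min(\tau,1)]}\big(\alpha_--(1-\alpha_-)(c^*_\infty+d)\big).
\]
In particular $x_->0$. The number being projected is then $x_--(1-\alpha_-)d$, which exceeds $x_--d$. Hence $\min(\tau,1)\le x_--d<1$, as required.
\end{proof}

\begin{corollary}[The Threshold for Extra Inflation]\label{thr}
In a large curved course, let $c_n^{\max}$ be the supremum of $\E c$ over the equilibria of $\Gamma_{n,T}$. Then
\[
\boxed{\limsup c_n^{\max}\le c_\infty^*\ \text{ if }\tau\ge x_+,\qquad\liminf c_n^{\max}>c_\infty^*\ \text{ if }\tau<x_+.}
\]
\end{corollary}

\begin{proof}
If $\tau\ge x_+$, then $c_n(\min(\tau,1))\to c_\infty^*$, and Corollary \ref{limit} applies.

If $\tau<x_+$, choose $\epsilon>0$ with $\tau+2\epsilon<x_+$, and let $I:=\{i:x_i^*>\tau+2\epsilon\}$. Since $\alpha_+$ lies in the support of the limiting distribution, the share of $I$ is eventually at least some $\pi_0>0$. Put $d:=\min(\epsilon,a^2\pi_0/2)$. Lemma \ref{cuts} and Theorem \ref{main} give equilibria with $c\ge c^*+\pi_0d-o(1)$.
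\end{proof}

Equal cuts by the whole class leave the grades as they were. When abilities are close enough, the students can go further and erase the differences between their grades.

\begin{corollary}[Least Effort and the Collapse of Grades]\label{pool}
In a large curved course with $\tau<1$, suppose that
\begin{equation}\label{band}
\alpha^\alpha\Big(\frac{m(1-\alpha)}{1-\tau}\Big)^{1-\alpha}<\alpha_-\qquad\text{for }\alpha=\alpha_-\text{ and for }\alpha=\alpha_+.
\end{equation}
Then
\[
\boxed{\lim_{n\to\infty}\ \inf_{\text{equilibria}}\E\overline x=\tau.}
\]
Moreover, there are equilibria in which all but $o(n)$ students exert the same effort $\tau+o(1)$ and receive the same grade $m+o(1)$. If all students have the same ability, then (\ref{band}) says just that $\tau<x_+$.
\end{corollary}

\begin{proof}
At $\alpha=\alpha_-$, condition (\ref{band}) says that $\tau<p:=1-m(1-\alpha_-)/\alpha_-$. For identical students $x_+=\max(p,0)$, which proves the last sentence. For $0\le u\le p$ we have
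\begin{equation}\label{bind}
b_i(m-u)-u=\alpha_i\big(1-m\beta_i/\alpha_i-u\big)\ge a(p-u)\ge0.
\end{equation}
Also $p<m$, because $\alpha_-<m$. Hence $c_n(\tau)=m-\tau$. Since $\overline x\ge m-c$, Corollary \ref{limit} gives $\E\overline x\ge\tau-o(1)$ along every sequence of equilibria.

The logarithm of the left side of (\ref{band}) is convex in $\alpha$. So if $z\in(\tau,p)$ is close enough to $\tau$, then (\ref{band}) holds on all of $[\alpha_-,\alpha_+]$ with $z$ in place of $\tau$. Give the whole class the quota $z$. By (\ref{bind}), we have $x_i^s=z+s$ and $c^s=m-z-s$ for $s\le p-z$. Condition (P1) follows from (\ref{bind}), and (P2) follows from $\mu_i\le1-a^2$.

For $s\le p-z$ every grade is $m$, so $V_i(x_i^s,c^s)\le e^{-as}V_i(z,c^0)$. For larger $s$ we have $1+c^s\le1+m-p=m/\alpha_-$. Grade and leisure sum to $1+c^s$, and therefore
\[
\frac{V_i(x_i^s,c^s)}{V_i(z,c^0)}\le\frac{(m/\alpha_-)\,\alpha_i^{\alpha_i}\beta_i^{\beta_i}}{m^{\alpha_i}(1-z)^{\beta_i}}=\frac{\alpha_i^{\alpha_i}}{\alpha_-}\Big(\frac{m\beta_i}{1-z}\Big)^{\beta_i}.
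\]
The right side is at most a constant less than $1$, so (P3) holds for small $\gamma$. Apply Theorem \ref{main}, and let $z$ decrease to $\tau$ sufficiently slowly with $n$.
\end{proof}

\begin{example}[An Inflation Factor of 1.14]
Let $m=80\%$, and let the limiting abilities be uniform on $[60\%,80\%]$. The one-shot game multiplies every grade by $8/7\approx1.14$. Its mean effort is $23/35\approx65.7\%$, with $x_-=19/35$ and $x_+=27/35$.

Let $T\sim\kappa\log_2\log n$, so that $\tau=1/\kappa$. For $\kappa<1$, every equilibrium approaches the one-shot outcome. Extra inflation is possible exactly when $\kappa>35/27\approx1.30$. Some class-wide equal cut is possible exactly when $\kappa>35/19\approx1.84$. For $\kappa=10$, the two values on the left of (\ref{band}) are about $0.487$ and $0.592$, both below $0.6$. The least mean effort then tends to $10\%$, and in the corresponding equilibria almost every grade tends to $80\%$.
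\end{example}

\section{Concluding Remarks.}

We kept the students, the preferences and the curve of Garivaltis (2021), and let the students watch one another earn their points. In a large curved course, roughly the last $\log_2\log n$ assignments are beyond the reach of any agreement to shirk. That is how long it takes for repeated square roots to turn one student's influence on the class mean into a reward that matters. Viable pacts can use all the assignments that come before. The two bounds meet, and they give the exact depth $x_--\tau$ of the class-wide conspiracy and the exact threshold $\tau=x_+$ for extra inflation.

This bears on the professor's inferences. In the one-shot interior equilibrium of a large class, grades are proportional to abilities. In the equilibria of Corollary \ref{pool}, almost all students have the same grade, whatever their abilities. The professor can rule out these equilibria without touching the curve, by keeping the scores private until the course is over.

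Our existence results are asymptotic. They show that collusion is an equilibrium in a sufficiently large class, and they give no numerical threshold for a class of ordinary size. They also assume that individual scores are posted, that mean ability is below $m$, and that $\log T=o(\log n)$. When $\tau<x_+$ and (\ref{band}) fails, we have not determined the largest equilibrium curve. A student who is far stronger than her classmates may prefer her inflated one-shot grade to any pact that gives everybody $m$.

\begin{thebibliography}{99}
\bibitem{bhr} Bade, S., G. Haeringer and L. Renou (2009). Bilateral commitment. \emph{Journal of Economic Theory} 144, 1817--1831.
\bibitem{bk} Beno\^it, J.-P. and V. Krishna (1985). Finitely repeated games. \emph{Econometrica} 53, 905--922.
\bibitem{blm} Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
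\bibitem{con} Conlon, J. R. (1996). Cooperation for pennies: A note on $\varepsilon$-equilibria. \emph{Journal of Economic Theory} 70, 489--500.
\bibitem{di} Dutta, R. and R. Ishii (2016). Dynamic commitment games, efficiency and coordination. \emph{Journal of Economic Theory} 163, 699--727.
\bibitem{fl} Fudenberg, D. and D. K. Levine (1988). Open-loop and closed-loop equilibria in dynamic games with many players. \emph{Journal of Economic Theory} 44, 1--18.
\bibitem{gar} Garivaltis, A. (2021). Grade inflation and stunted effort in a curved economics course. arXiv:2108.03709.
\bibitem{hrr} Harris, C., P. Reny and A. Robson (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization. \emph{Econometrica} 63, 507--544.
\bibitem{lt} Lockwood, B. and J. P. Thomas (2002). Gradualism and irreversibility. \emph{Review of Economic Studies} 69, 339--356.
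\bibitem{ms} Martin, S. and K. H. Schlag (2020). Split it up to create incentives: Investment, public goods and crossing the river. \emph{Journal of Economic Theory} 189.
\bibitem{mm} Marx, L. M. and S. A. Matthews (2000). Dynamic voluntary contribution to a public project. \emph{Review of Economic Studies} 67, 327--358.
\bibitem{mat} Matthews, S. A. (2013). Achievable outcomes of dynamic contribution games. \emph{Theoretical Economics} 8, 365--403.
\bibitem{ry} Romano, R. and H. Yildirim (2005). On the endogeneity of Cournot--Nash and Stackelberg equilibria: Games of accumulation. \emph{Journal of Economic Theory} 120, 73--107.
\bibitem{sal} Saloner, G. (1987). Cournot duopoly with two production periods. \emph{Journal of Economic Theory} 42, 183--187.
\bibitem{sch} Schelling, T. C. (1960). \emph{The Strategy of Conflict}. Harvard University Press.
\end{thebibliography}
\end{document}
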